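# The Complexity of Direct Compression with Stochastic Rounding in Nonconvex Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the direct compression (DC) framework of Li and Richtárik, each of $m$ workers compresses its gradient at a point broadcast by the server. For smooth nonconvex losses that are bounded below, their bound on the number of rounds has leading term $\epsilon^{-4}/m$. We determine how far an arbitrary server can improve on this when the compressor is floating-point stochastic rounding with unbounded exponent, which includes natural compression. We take exact local gradients, $m\ge2$, and unrestricted dimension.

If the random rounding seeds are private, their bound is optimal up to an absolute constant, even when the losses share a minimizer. If each worker discloses its seed with its message, the leading term becomes $\epsilon^{-3}/m^{2/3}$. We attain this rate with a method that fits their unified assumption, and prove that no server improves on it by more than a factor $O((\log m)^{2/3})$.

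## 1 Introduction

We consider the federated problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\},\tag{1}$$

where worker $i$ holds an $L$-smooth, possibly nonconvex loss $f_i$ with finite infimum $f_i^*$. Let $\Delta$ bound the initial gap $f(0)-f^*$, and let $\Delta_*$ bound the heterogeneity $f^*-\frac1m\sum_i f_i^*$.

Li and Richtárik [1] analyze two ways of solving (1) with an unbiased compressor $\mathcal C$ of relative variance $\omega$. In the basic DC method, DC-GD, worker $i$ sends $\mathcal C(\nabla f_i(x^k))$ and the server steps along the average. By [1, Corollary 5] (see also [2]), this reaches $\mathbb E\|\nabla f(\widehat x)\|\le\epsilon$ in

$$O\Big(\frac{L\Delta}{\epsilon^2}+\frac{\omega L^2\Delta(\Delta+\Delta_*)}{m\epsilon^4}\Big)\tag{2}$$

rounds. In the DIANA framework, workers store shifts and compress differences, and the order improves to $\epsilon^{-2}$.

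The slowdown is attributed in [1] to compression noise that persists at stationary points. This explains why averaging the messages is slow. It leaves open whether another server could do better with the same workers. The question matters when workers cannot keep state between rounds.

The parameter $\omega$ does not settle the question. Random sparsification is linear, so the server can form $\mathcal C(v)-\mathcal C(h)=\mathcal C(v-h)$ and run DIANA by itself, as in SEGA [3]. We answer the question for stochastic rounding, where this identity fails.

### 1.1 Earlier work

**Upper bounds.** DIANA [4, 5] and MARINA [6] reach order $\epsilon^{-2}$ by changing what workers send. For workers that only round their current gradient with fresh randomness, we know of no earlier nonconvex bound of better order than (2).

Two ingredients of our method are known. Rounding a vector and the server's guess of it with one seed is the correlated-sampling estimator of Mayekar, Suresh and Tyagi [7]; past gradients serve as side information in [8]. Our initialization is consistent reconstruction from dithered samples [9].

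**Lower bounds.** Carmon et al. [10] prove $\Omega(\epsilon^{-2})$ for exact gradients. Arjevani et al. [11] prove $\Omega(\epsilon^{-4})$ for bounded variance, using noise designed to conceal the next undiscovered direction. Here the noise cannot be designed, because rounding determines it from a Lipschitz gradient. The compression lower bounds of [12, 13] use sparsifiers and allow worker memory, and have order $\epsilon^{-2}$ for exact gradients.

We borrow the chain argument and a hidden-minimum device from [10]. Dense sign vectors behind smooth gates, analyzed through information bounds, appear in Peng, Tang and Jia [14], who also report related work of Jin on bounded noise. We add a construction that reuses one block of coordinates for all stages, together with masks that protect it when the seeds are disclosed.

### 1.2 Our contributions

Let $\gamma$ be the relative spacing of the floating-point grid, so that $\omega\le\gamma^2/4$. Put

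$$T:=\frac{L\Delta}{\epsilon^2},\qquad S:=\frac{\gamma^2L(\Delta+\Delta_*)}{\epsilon^2},\qquad \mathcal K(m):=T+\sqrt S\Big(\frac{T}{m^{2/3}}+\sqrt{\frac Tm}\Big).$$

**Table 1.** Worst-case rounds with stochastically rounded exact gradients, for $m\ge2$, $T$ above an absolute constant, and unrestricted dimension.

| Seeds | Upper bound | Lower bound for every server |
|---|---|---|
| Private | $O(T+TS/m)$, DC-GD [1, 2] | $\Omega(T+TS/m)$, **Theorem 1** |
| Disclosed with the message | $O(\mathcal K(m))$, **Theorem 3** | $\Omega(\mathcal K(m\log_2m))$, **Theorem 2** |

**Optimality of DC-GD:** With private seeds, no use of momentum, adaptivity or memory at the server improves (2). This holds at every precision $\gamma$, and also for $\Delta_*=0$.

**The value of the seed:** Disclosing the seed leaves the rounded vectors unchanged, yet lowers the exponent of $1/\epsilon$ from 4 to 3.

**Sharpness of the unified analysis:** Our upper bound comes from the main theorem of [1]. Theorem 2 shows that the resulting speedup $m^{2/3}$ is optimal up to the logarithm.

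We do not treat quantizers that also transmit a norm, such as QSGD.

## 2 Notation and Assumptions

### 2.1 Notation

Norms are Euclidean, $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $f^*=\inf f$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\mathbb E_k$ for expectation given everything before the seeds of iteration $k$ are drawn.

### 2.2 Assumptions

**Assumption 1 (Losses).** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient. Moreover, $f(0)-f^*\le\Delta$ and $f^*-\frac1m\sum_if_i^*\le\Delta_*$.

**Definition 1 (Stochastic rounding).** Fix $\gamma\in\{1,\frac12,\frac14,\dots\}$. The positive grid consists of the numbers $2^e(1+j\gamma)$ with integers $e$ and $0\le j<1/\gamma$. For consecutive grid points $a\le v<a'$ and $\theta\in(0,1)$, let

$$\mathcal C(v;\theta)=\begin{cases}a'&\text{if }v>a+\theta(a'-a),\\ a&\text{otherwise.}\end{cases}$$

Set $\mathcal C(0;\theta)=0$ and $\mathcal C(-v;\theta)=-\mathcal C(v;\theta)$. Vectors are rounded coordinatewise, with a *seed* $\theta$ uniform on $(0,1)^d$.

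This operator is unbiased with $\omega\le\gamma^2/4$. For a fixed seed it is nondecreasing, satisfies $|\mathcal C(v;\theta)-v|\le\gamma|v|$, and commutes with multiplication by $\pm2^e$. The case $\gamma=1$ is natural compression [15].

**Definition 2 (Server).** In round $k=0,\dots,K-1$, the server broadcasts a point $x^k$. Worker $i$ draws a fresh independent seed $\theta_i^k$ and returns $\mathcal C(\nabla f_i(x^k);\theta_i^k)$. With *disclosed seeds* it also returns $\theta_i^k$; with *private seeds* it does not. The points $x^k$ and the output $\widehat x$ are arbitrary randomized measurable functions of the earlier replies and the problem parameters.

Let $K_{\rm priv}$ and $K_{\rm disc}$ be the least $K$ in the two models such that, in every dimension, some server achieves $\mathbb E\|\nabla f(\widehat x)\|\le\epsilon$ on all instances satisfying Assumption 1. Disclosure idealizes sending the seed of a pseudorandom generator.

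## 3 Main Lower Bounds

### 3.1 Main theorems

Both theorems hold for all $m\ge2$, all $\gamma$, all $\Delta_*\ge0$ and all $T\ge T_0$, where $T_0$ is an absolute constant. They are proved in Appendix A.

**Theorem 1 (Private seeds).** $K_{\rm priv}=\Omega(T+TS/m)$. Together with (2), this gives

$$K_{\rm priv}=\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{\gamma^2L^2\Delta(\Delta+\Delta_*)}{m\epsilon^4}\Big).$$

The lower bound also applies to DC-SGD, DC-LSVRG and DC-SAGA from [1] with this compressor, since exact local gradients are a special case of each.

**Theorem 2 (Disclosed seeds).** $K_{\rm disc}=\Omega(\mathcal K(m\log_2m))$. In particular,

$$K_{\rm disc}=\Omega\Big(\frac{\gamma L\Delta\sqrt{L(\Delta+\Delta_*)}}{(m\log m)^{2/3}\,\epsilon^3}\Big).$$

### 3.2 Idea of the construction

This subsection is informal. The average $f$ has about $T$ gates that must be opened in order. A locked gate opens when a block $y$ of variables aligns with a secret sign vector, its *key*. A scalar *clock* selects the active key, so all keys share one block.

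The local losses have large opposite slopes in $y$, which cancel in $f$. They place each gradient coordinate in the middle of a rounding cell that is $h\approx\sqrt S$ times wider than the contribution of the key. With private seeds, one key then costs $h^2/m$ rounds.

A disclosed threshold falls within the contribution of the key with probability about $1/h$, which would cut the cost to $h/m$. We therefore add random *masks* of size $w$, which also cancel in $f$. Smoothness allows fresh masks every $O(w)$ gates.

Up to a logarithm, $n$ rounds now reveal $m(n/(hw)+n^2/h^2)$ nats per coordinate, while $w$ keys require about $w$ nats. Taking $w=m^{1/3}$ gives $h/m^{2/3}$ rounds per gate.

## 4 Server-Side DIANA for Disclosed Seeds

### 4.1 The method

Algorithm 1 keeps the shifts of DIANA at the server, which stores one vector per worker. The workers are those of Definition 2.

> **Algorithm 1 (Server-side DIANA).** Input: $x^0=0$, stepsize $\eta$, integer $\beta\ge1$. Set $\alpha=1/(32\beta)$.
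>
> 1. Broadcast $x^0$ for $32\beta$ rounds. For each $i$, choose a vector $h_i^0$ that would have produced the replies of worker $i$ under its seeds.
> 2. For $k=0,\dots,K-1$, broadcast $x^k$ and compute
> $$\begin{aligned}\delta_i^k&=\mathcal C(\nabla f_i(x^k);\theta_i^k)-\mathcal C(h_i^k;\theta_i^k),& g^k&=\tfrac1m\textstyle\sum_i(h_i^k+\delta_i^k),\\ h_i^{k+1}&=h_i^k+\alpha\delta_i^k,& x^{k+1}&=x^k-\eta g^k.\end{aligned}$$

We use the main theorem of [1] in the form established in its proof.

**Proposition 1 ([1, Theorem 1 and Appendix A.1]).** Let $f$ be $L$-smooth, $x^{k+1}=x^k-\eta g^k$ and $\mathbb E_kg^k=\nabla f(x^k)$. Suppose that, with nonnegative constants and $\rho\in(0,1]$,

$$\begin{aligned}\mathbb E_k\|g^k\|^2&\le2A_1(f(x^k)-f^*)+B_1\|\nabla f(x^k)\|^2+D_1\sigma_k^2+C_1,\\ \mathbb E_k\sigma_{k+1}^2&\le(1-\rho)\sigma_k^2+2A_2(f(x^k)-f^*)+B_2\|\nabla f(x^k)\|^2+C_2.\end{aligned}\tag{3}$$

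Put $\bar A=A_1+D_1A_2/\rho$, and define $\bar B,\bar C$ likewise. Assume $L\eta\bar B\le1$ and $L\eta^2\bar AK\le\ln2$. Let $\widehat x=x^k$ with probability proportional to $(1+L\eta^2\bar A)^{-k}$, for $0\le k<K$. Then

$$\mathbb E\|\nabla f(\widehat x)\|^2\le\frac4{\eta K}\Big(f(x^0)-f^*+\frac{L\eta^2D_1}{2\rho}\sigma_0^2\Big)+L\eta\bar C.$$

**Lemma 1 (Algorithm 1 satisfies (3)).** Under Assumption 1, if $L\eta\le\alpha\sqrt m$, then (3) holds with $\sigma_0^2=\frac1m\sum_i\|h_i^0-\nabla f_i(x^0)\|^2$ and

$$A_1=\frac{\gamma^2L}{\beta m},\quad B_1=1,\quad C_1=2A_1\Delta_*,\quad D_1=\frac{4\beta}m,$$

$$\rho=\frac\alpha4,\quad A_2=2\alpha^2mA_1,\quad B_2=\frac{2L^2\eta^2}\alpha,\quad C_2=2\alpha^2mC_1.$$

### 4.2 Convergence results

**Theorem 3 (Server-side DIANA).** Suppose Assumption 1 holds, seeds are disclosed, and $T\ge1$. Let $q=\min\{T,m^{1/3}\}$ and $\Gamma=1+\sqrt{S/(mq)}$. Choose

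$$\beta=\big\lceil\sqrt{Sq/m}\big\rceil,\qquad\eta=\frac1{64L\Gamma},\qquad K=\Big\lceil\frac{16\Delta}{\eta\epsilon^2}\Big\rceil.$$

Then Algorithm 1, with the output rule of Proposition 1, achieves $\mathbb E\|\nabla f(\widehat x)\|^2\le\epsilon^2$ in $O(\mathcal K(m))$ rounds, including initialization.

**Corollary 1 (PL condition).** Suppose Assumption 1 holds, seeds are disclosed, and $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $\kappa=L/\mu\ge1$. For $\epsilon\le\Delta/2$, restarting Algorithm 1 gives $\mathbb Ef(\widehat x)-f^*\le\epsilon$ in

$$O\Big(\kappa\log\frac\Delta\epsilon+\gamma\Big(\frac{\kappa^{3/2}}{m^{2/3}}+\frac\kappa{\sqrt m}\Big)\Big(\log\frac\Delta\epsilon+\sqrt{\frac{\Delta_*}\epsilon}\Big)\Big)$$

rounds.

For comparison, the sublinear term for DC-GD in [1, Corollary 17] is $\gamma^2\kappa^2\Delta_*/(m\epsilon)$. We claim no lower bound under the PL condition. The proofs for this section are in Appendix B.

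## A Proofs for the Lower Bounds

We build an instance with absolute smoothness and accuracy constants, and rescale it in Section A.4. Auxiliary notation is local to each appendix.

### A.1 The average function

Fix the following $C^\infty$ functions on $\mathbb R$.

- $\psi$ is odd, with $0\le\psi'\le1$, $\psi'=1$ on $[-1,1]$, and $\psi'=0$ outside $(-\frac32,\frac32)$. Thus $|\psi|\le\frac32$.
- $r$ is even, with $r(0)=0$ and $r'=1-\psi'$ on $[0,\infty)$.
- $\Psi$ equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac34,\infty)$. It has $0\le\Psi'\le3$, and $\Psi'\ge1$ wherever $\Psi\in[\frac16,\frac56]$. A mollified ramp has these properties.
- $\chi(s)=\Psi(\frac54-2|s|)$. It equals 1 for $|s|\le\frac14$, vanishes for $|s|\ge\frac12$, and has $|\chi'|\le6$.

For $u\in\{\pm1\}^N$ and $x\in\mathbb R^N$, in any dimension $N$, define the *overlap* and the regularizer

$$\mathrm{ov}(u,x)=\frac1N\sum_ju_j\psi(\sqrt Nx_j),\qquad R(x)=\frac1N\sum_jr(\sqrt Nx_j).$$

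Both have partial derivatives bounded by $N^{-1/2}$ and Hessians of norm $O(1)$. For fixed $x$ and uniform $u$, Hoeffding's inequality gives

$$\Pr\big(\mathrm{ov}(u,x)>\tfrac14\big)\le e^{-N/72}.\tag{4}$$

We also have

$$\mathrm{ov}(u,x)\le\tfrac34,\ \lambda\ge0\quad\Longrightarrow\quad\|\nabla R(x)-\lambda\nabla\mathrm{ov}(u,x)\|\ge\frac{\min\{\lambda,1\}}{\sqrt{10}}.\tag{5}$$

Indeed, a summand of the overlap is at least 1 if $u_j\sqrt Nx_j>1$, and at least $-\frac32$ otherwise. So at least $N/10$ coordinates have $u_j\sqrt Nx_j\le1$. On each of them, the vector in (5) has absolute value $(\lambda\psi'+1-\psi')/\sqrt N$.

Our variable is $X=(x_1,\dots,x_J,s,y)\in(\mathbb R^N)^J\times\mathbb R\times\mathbb R^D$, where $N$ and $D$ are powers of 4. Some indices $t\in[J]$, specified later, are *locked*. Draw independent uniform vectors $v_t\in\{\pm1\}^N$ for all $t\in[J]$, and keys $u_t\in\{\pm1\}^D$ for locked $t$. Set

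$$z_0=1,\qquad z_t=\mathrm{ov}(v_t,x_t),\qquad a_t=\Psi(z_t),\qquad\zeta_t=\begin{cases}\mathrm{ov}(u_t,y)&t\text{ locked},\\1&\text{otherwise.}\end{cases}$$

The $t$-th *gate* is $G_t=\chi(s-t)\,a_{t-1}\Psi(\zeta_t)$. A point *opens* it if $G_t>0$.

Let $H_0\equiv1$ and $H_t(s)=\Psi(s-t+\frac12)$ for $t\ge1$. Define

$$V=120\int_0^s\Big(\frac12-\sum_{t=0}^Ja_t\big(H_t(\sigma)-H_{t+1}(\sigma)\big)\Big)d\sigma,$$

$$\Phi=V-\sum_{t=1}^J\Big[a_t(2+z_{t-1})+\chi(s-t)\zeta_t+G_t(2+z_t)\Big],\qquad F=\Phi+R(y)+\sum_{t=1}^JR(x_t).$$

**Lemma 2.** For all choices of the sign vectors:

1. $F(0)=0$ and $F\ge-200J$.
2. $\|\nabla^2F\|=O(1)$. Also $|\partial_sF|\le c_0$ and $\sqrt N|\partial_{x_{t,j}}F|\le c_0$ for an absolute constant $c_0\ge3$.
3. If $z_J\le\frac14$, then $\|\nabla F\|>\frac1{20}$.

*Proof.* For $t\ge1$, the function $H_t-H_{t+1}$ is nonnegative, is supported in $[t-\frac14,t+\frac54]$, and has integral 1. At any $s$, at most one $\chi(s-t)$ is nonzero.

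(1) All terms vanish at the origin. The integrand of $V$ is negative for $\sigma<0$ and positive for $\sigma>J+2$, so $V\ge-60(J+2)$. The subtracted sum is at most $3.5J+5$, and $R\ge0$.

(2) View $\Phi$ as a function of $(z,\zeta,s)$ on $|z_t|,|\zeta_t|\le\frac32$. Each $z_t$ and $\zeta_t$ occurs in $O(1)$ terms, and only $O(1)$ terms vary with $s$ near any given $s$. Hence the partial derivatives of $\Phi$ and the absolute row sums of its Hessian are $O(1)$. The $z_t$ use disjoint variables, and locally at most two $\zeta_t$ matter. The chain rule gives the claim.

(3) Suppose $\|\nabla F\|\le\frac1{20}$. Every term of $\Phi$ is nonincreasing in $z_t$. So, with $a_{J+1}=0$,

$$\lambda_t:=-\partial_{z_t}\Phi\ge\tfrac12\Psi'(z_t)+a_{t+1}+G_t.$$

By (5), $\lambda_t<\frac16$ whenever $z_t\le\frac34$. Therefore no $a_t$ lies in $[\frac16,\frac56]$, and $a_t<\frac16$ implies $a_{t+1}<\frac16$. Since $a_0=1$ and $a_J=0$, there is $t\in[J]$ with $a_0,\dots,a_{t-1}>\frac56$ and $a_t,\dots,a_J<\frac16$.

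The weights $H_\tau-H_{\tau+1}$ with $\tau<t$ sum to $1-H_t$. This is 1 for $s\le t-\frac14$ and 0 for $s\ge t+\frac14$. In either case $|\partial_sV|\ge40$, while the other terms contribute at most $6\cdot5=30$ to $\partial_sF$. Hence $|s-t|<\frac14$ and $\chi(s-t)=1$.

If $t$ is locked, then $\nabla_yF=\nabla R(y)-\lambda\nabla\mathrm{ov}(u_t,y)$ with $\lambda\ge1$, so (5) forces $\zeta_t>\frac34$. Thus $\Psi(\zeta_t)=1$ whether or not $t$ is locked. It follows that $\lambda_t\ge G_t>\frac56$, contradicting $\lambda_t<\frac16$. ∎

**Lemma 3 (Gates open in order).** Let each local loss be $F$ plus a function independent of $v_1,\dots,v_J$. For any $K$-round server, the following holds with probability at least $1-J^2(K+1)e^{-N/72}$. If the output has $z_J>\frac14$, then all $J$ gates were opened by queries, and $K\ge J$.

*Proof.* Denote the queries by $X^0,\dots,X^{K-1}$ and the output by $X^K$. Fix $t$, and let $F^{(t)}$ be $F$ with $z_t,\dots,z_J$ replaced by 0.

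Every term of $F-F^{(t)}$ contains a factor $G_t$, or a factor $a_\tau$ with $\tau\ge t$. These factors are smooth and nonnegative, so their gradients vanish at their zeros. Hence $\nabla F=\nabla F^{(t)}$ wherever $G_t=0$ and $\max_{\tau\ge t}z_\tau\le\frac14$.

Suppose some $X^k$ has $\max_{\tau\ge t}z_\tau>\frac14$ although no earlier query opened gate $t$. The first such point also occurs in the run with $F^{(t)}$ in place of $F$ and the same randomness. That run is independent of $v_t,\dots,v_J$. By (4), the event has probability at most $J(K+1)e^{-N/72}$.

Exclude these events for all $t$. Then any point with $z_t>\frac14$ is preceded by a query that opens gate $t$, and that query has $z_{t-1}>\frac14$. Induct downward from $t=J$. ∎

### A.2 The local functions

Take integers $1\le q\le J$ and $w\ge q+1$, and a power of two $A$, such that

$$A^2\ge J,\qquad h:=\gamma A\ge16w.\tag{6}$$

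Let $B=1+\lfloor(J-q)/(12w)\rfloor$. For $b=0,\dots,B-1$, *block* $b$ consists of the indices $12wb+1,\dots,12wb+q$. These are the locked indices.

A query *visits* block $b$ if $|s-12wb|<2w$. No query visits two blocks. Put $\phi_b(s)=\chi((s-12wb)/(4w))$. This function vanishes outside visits, and equals 1 whenever $\chi(s-t)>0$ for some $t$ in block $b$.

Split the workers into pairs with coefficients $\varsigma_i=(1,-1)$. If $m$ is odd, use one triple with coefficients $(2,-1,-1)$. For each group $g$, block $b$ and $j\in[D]$, draw an independent mask $M_{g,b,j}$ uniformly from $[0,w]$. With $\xi=\sqrt D\,y$, let

$$\begin{aligned}P_g={}&\frac{A(A+h/2)}D\sum_j\psi\Big(\frac{\xi_j}A\Big)+\frac wD\sum_{b,j}\phi_b(s)M_{g,b,j}\,\psi\Big(\frac{\xi_j}w\Big)\\&+\frac{4c_0}N\sum_{t,j}\psi\Big(\frac{\sqrt Nx_{t,j}}2\Big)+12c_0w^2\sin\frac{\pi s}{6w}.\end{aligned}$$

Worker $i$ in group $g$ holds $F_i=F+\varsigma_iP_g$, so the average loss is $F$. The second line of $P_g$ keeps the $x$- and $s$-derivatives away from zero, where the grid is arbitrarily fine.

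We have $|\phi_b'|\le3/(2w)$ and $|\phi_b''|=O(w^{-2})$, and the $\phi_b$ have disjoint supports. Differentiating and using (6) gives

$$\|\nabla^2P_g\|=O(1),\qquad|P_g|=O(A^2).\tag{7}$$

### A.3 The cost of one block

Let $\mathcal E_b$ be the event that every key of block $b$ has overlap above $\frac14$ with the $y$-part of at least one of the first $n$ visits to that block.

**Lemma 4.** There is an absolute $c_1>0$ with the following property. Fix all parameters except $D$. Then $\Pr(\mathcal E_b)\to0$ as $D\to\infty$, uniformly over $K$-round servers, in each of these cases:

1. Seeds are private and $mnw^2/h^2\le c_1q$.
2. Seeds are disclosed and $m\ln(1+w)\big(\frac n{hw}+\frac{n^2}{h^2}\big)\le c_1q$.

*Proof.* Condition on all $v_t$ and on the keys and masks of the other blocks. Let $U$ and $\mathbf M$ denote the keys and masks of block $b$. Replies outside visits do not depend on them. Stop the run after $n$ visits or $K$ rounds, whichever comes first. The reply of worker $i$, divided by $\varsigma_i$, is the rounding of $\nabla F/\varsigma_i+\nabla P_g$.

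**Step 1: removing the $x$- and $s$-coordinates.** Consider this gradient at a visit.

- If $|\sqrt Nx_{t,j}|>2$, its $x_{t,j}$-entry does not depend on $(U,\mathbf M)$. Otherwise that entry lies in $[c_0,3c_0]/\sqrt N$.
- Its $s$-entry lies in $[c_0w,9c_0w]$. Indeed, the sine contributes between $\pi c_0w$ and $2\pi c_0w$, and the rest is at most $c_0+\frac94w\le2c_0w$ in absolute value.

These intervals meet finitely many grid cells. So the rounded $x$- and $s$-entries that can depend on $(U,\mathbf M)$ form a string in a finite set $\mathcal T$ whose size is independent of $D$.

For $\tau\in\mathcal T$, consider the modified run in which these entries are read from $\tau$. The true run always coincides with one of the modified runs. By a union bound, it suffices to prove the lemma for one fixed modified run.

**Step 2: the $y$-coordinates.** If $|\xi_j|>A$, the $y_j$-entry does not depend on $(U,\mathbf M)$. Otherwise $\sqrt D$ times this entry equals

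$$A+\frac h2+\frac{r'(\xi_j)}{\varsigma_i}+\lambda M+e,\tag{8}$$

where

$$M=M_{g,b,j},\qquad\lambda=\phi_b(s)\psi'(\xi_j/w),\qquad e=\frac{\psi'(\xi_j)}{\varsigma_i}\sum_{t\text{ in block }b}u_{t,j}\,\partial_{\zeta_t}\Phi.$$

The query determines $\lambda\in[0,1]$. The query and $U$ determine $e$. Since $|\partial_{\zeta_t}\Phi|\le11.5\,\chi(s-t)$ and $w\ge2$,

$$|e|\le12,\qquad e\ne0\ \Longrightarrow\ \lambda=1.\tag{9}$$

By (6), $w+13<h/2$. So (8) lies between the consecutive grid points $A$ and $A+h$, and the reply is equivalent to the bit

$$Y=\mathbf 1\{\lambda M+e>\vartheta\},\qquad\vartheta=h\theta-\frac h2-\frac{r'(\xi_j)}{\varsigma_i}.$$

Call this bit *informative* if $\lambda>0$. There are at most $nmD$ informative bits. Nothing else in the modified run depends directly on $(U,\mathbf M)$.

**Step 3: change of measure.** Reveal the informative bits one at a time, each preceded by its seed if seeds are disclosed. Let $p$ be the probability of $Y=1$ given $U$ and the history. Below we choose a prediction $\hat p$ that uses the history alone.

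Let $\mathbb P$ be the law of $U$ and the history. Let $\mathbb Q$ be the law obtained by drawing each informative bit with probability $\hat p$ instead. Under $\mathbb Q$ the keys are independent of the queries, so (4) gives $\mathbb Q(\mathcal E_b)\le(ne^{-D/72})^q$. With $Z=\ln(d\mathbb P/d\mathbb Q)$,

$$\mathbb P(\mathcal E_b)\le\mathbb P(Z>qD/100)+e^{qD/100}(ne^{-D/72})^q.\tag{10}$$

The last term tends to zero.

The variable $Z$ is a sum of one log-likelihood ratio per informative bit, with conditional mean $\mathrm{KL}(p\|\hat p)$. We will construct a process $\Pi\ge0$ such that:

- its initial value is at most $qD/200$;
- the partial sums of $Z$, plus $\Pi$, form a supermartingale under $\mathbb P$;
- the increments of this supermartingale have second moments bounded independently of $D$.

By Doob's decomposition, $Z$ is then at most $qD/200$ plus a centered martingale whose variance grows at most linearly in $D$. Chebyshev's inequality shows that the first term of (10) tends to zero.

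**Step 4: private seeds.** Take $\hat p=\frac12$. By (8), $|p-\frac12|\le8w/h$, so $\mathrm{KL}(p\|\frac12)\le256w^2/h^2$. Let $\Pi$ start at $256nmDw^2/h^2$ and fall by $256w^2/h^2$ with each informative bit. All three properties hold if $c_1$ is small.

**Step 5: disclosed seeds.** An informative bit states whether $M>c$, where $c=(\vartheta-e)/\lambda$. Given $U$ and the history, the masks are therefore independent and uniform on intervals.

Let $[M_-,M_+]$ be the current interval of the mask in question, and let $\ell$ be its length. Here $M_-$ is the maximum of 0 and the earlier cuts $c$ with $Y=1$. Likewise, $M_+$ is the minimum of $w$ and the earlier cuts with $Y=0$. Since the next seed is fresh, the next cut has conditional density at most $1/h$.

The history alone determines $\hat c=\vartheta/\lambda$, and $|\hat c-c|\le12$ by (9). Define $\hat M_\pm$ in the same way from the cuts $\hat c$, so that $|\hat M_\pm-M_\pm|\le12$. Put

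$$\alpha=M_+-c,\quad\beta=c-M_-,\quad\hat\alpha=\hat M_+-\hat c+36,\quad\hat\beta=\hat c-\hat M_-+36.$$

Then $\alpha+\beta=\ell$, and both $\hat\alpha-\alpha$ and $\hat\beta-\beta$ lie in $[12,60]$. We have $p=\alpha_+/(\alpha_++\beta_+)$, and we choose

$$\hat p=\frac{\hat\alpha_+}{\hat\alpha_++\hat\beta_+}.$$

The denominator is positive under $\mathbb P$; where it vanishes, set $\hat p=\frac12$. Every outcome possible under $p$ has probability at least $12/(w+72)$ under $\hat p$. This bounds the second moments of the log-likelihood ratios independently of $D$.

If $\alpha,\beta>0$, bounding KL by the $\chi^2$-divergence gives

$$\mathrm{KL}(p\|\hat p)\le\frac{(\alpha\hat\beta-\beta\hat\alpha)^2}{\ell^2\hat\alpha\hat\beta}\le\frac{3600}{(\alpha+12)(\beta+12)}.$$

The integral of this bound over $c\in(M_-,M_+)$ is $7200\ln(1+\ell/12)/(\ell+24)$.

If $\beta\le0$, then $p=1$ and $\mathrm{KL}=\ln(1+\hat\beta_+/\hat\alpha)$. This is at most $60/(\ell+12)$, and it is zero for $\beta\le-60$. The case $\alpha\le0$ is symmetric. Averaging over the seed, we obtain

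$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\frac\Lambda{\ell+12},\qquad\Lambda:=\frac{7200(1+\ln(1+w))}h.\tag{11}$$

Next we bound how fast the interval shrinks. Let $\ell'$ be its new length. The cut falls inside with probability at most $\ell/h$. Given such a cut, the mean of $1/(\ell'+12)$ is

$$\frac\alpha\ell\cdot\frac1{\alpha+12}+\frac\beta\ell\cdot\frac1{\beta+12}\le\frac2{\ell+12}.$$

Any other cut leaves the interval unchanged. Hence

$$\mathbb E\frac1{\ell'+12}\le\frac1{\ell+12}+\frac1h.\tag{12}$$

A group has at most three workers, so each mask produces at most $3n$ informative bits. Let $\nu_{g,j}$ be $3n$ minus the number it has produced so far, and set

$$\Pi=\Lambda\sum_{g,j}\Big(\frac{\nu_{g,j}}{\ell_{g,j}+12}+\frac{\nu_{g,j}^2}h\Big).$$

The supermartingale property follows from (11), (12) and

$$\frac1{\ell+12}+(\nu-1)\Big(\frac1{\ell+12}+\frac1h\Big)+\frac{(\nu-1)^2}h\le\frac\nu{\ell+12}+\frac{\nu^2}h.$$

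Each bit changes one summand of $\Pi$, by an amount bounded independently of $D$. Initially $\Pi\le mD\Lambda(3n/w+9n^2/h)$, which is at most $qD/200$ if $c_1$ is small. ∎

### A.4 Proof of Theorems 1 and 2

**Counting rounds.** Suppose (6) holds, $n$ satisfies the relevant case of Lemma 4, and $K<B(n+1)$. Choose $N$ so that the failure probability in Lemma 3 is at most $\frac18$. Then choose $D$ so that $\sum_b\Pr(\mathcal E_b)\le\frac18$ and the total dimension $d$ is at least $8(K+1)$.

Outside these events, an output with $z_J>\frac14$ requires every gate to have been opened. That takes at least $n+1$ visits to each block, which is impossible. By Lemma 2, the output has $\|\nabla F\|>\frac1{20}$ with probability at least $\frac34$.

This instance has initial gap $O(J)$ and, by (7), heterogeneity $O(A^2)$.

**A variant with a common minimizer.** Add a common constant of order $A^2$ to all $F_i$, obtaining functions $\hat F_i\ge0$. Choose $j\in[d]$ uniformly, let $\mathbf e_j$ be the corresponding basis vector, and set

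$$\tilde F_i(X)=\hat F_i(X)\,\Psi\big(2\|X-A\mathbf e_j\|/A\big).$$

These functions are nonnegative and vanish at $A\mathbf e_j$. So the variant has heterogeneity 0 and initial gap $O(A^2)$.

A nonnegative $O(1)$-smooth function satisfies $\|\nabla\hat F_i\|^2=O(\hat F_i)$. Since $\hat F_i(0)=O(A^2)$, we get $\hat F_i=O(A^2)$ and $\|\nabla\hat F_i\|=O(A)$ on $\|X\|\le2A$. The cutoff has gradient $O(1/A)$ and Hessian $O(1/A^2)$. Hence $\tilde F_i$ is $O(1)$-smooth.

The modification is confined to the ball of radius $A/2$ about $A\mathbf e_j$, and these $d$ balls are disjoint. The original run, including its output, meets the chosen ball with probability at most $(K+1)/d\le\frac18$. So on the variant, the output has gradient norm above $\frac1{20}$ with probability at least $\frac58$.

**Rescaling.** Let $\ell_0$ be an absolute smoothness bound for both instances, and let $\delta\in[40\epsilon,80\epsilon)$ be a power of two. If $\Delta_*\ge\Delta$, set

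$$f_i(x)=\frac{\delta^2\ell_0}LF_i\Big(\frac{Lx}{\delta\ell_0}\Big).$$

If $\Delta_*<\Delta$, use $\tilde F_i$ instead. The $f_i$ are $L$-smooth. Values are multiplied by $O(\epsilon^2/L)$, and gradients by $\delta$, which commutes with rounding.

For a small absolute $c_2$, take $J=\lfloor c_2T\rfloor$ and $T_0=1/c_2$. Let $A$ be the least power of two with $A^2\ge c_2L(\Delta+\Delta_*)/\epsilon^2$. Then Assumption 1 holds, $A^2\ge J$, and $h^2\ge c_2S$.

Averaged over the random instance, $\mathbb E\|\nabla f(\widehat x)\|\ge\frac58\cdot\frac\delta{20}>\epsilon$. Some fixed instance therefore defeats the server, and at least $B(n+1)$ rounds are necessary.

Taking $F_i=F$ with no locked indices, Lemmas 2 and 3 show in the same way that $J=\Omega(T)$ rounds are always necessary. This bound does not need (6).

**Theorem 1.** If $h<32$, then $S=O(1)$ and the bound $\Omega(T)$ suffices. Otherwise take $q=1$, $w=2$ and $n=\lfloor c_1h^2/(4m)\rfloor$. Then (6) holds and $B\ge J/24$, so $B(n+1)=\Omega(TS/m)$. ∎

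**Theorem 2.** Let $\bar m=m\log_2m\ge2$, and take

$$q=\min\{J,\lceil\bar m^{1/3}\rceil\},\qquad w=q+\big\lceil\sqrt{\bar m/q}\big\rceil.$$

Since $\mathcal K(\bar m)=O(J+Jh/\sqrt{\bar mq})$, the bound $\Omega(T)$ suffices when $h<48\sqrt{\bar mq}$. So assume $h\ge48\sqrt{\bar mq}$.

As $q\le\bar m$, we have $w\le3\sqrt{\bar mq}\le3\bar m$. Thus (6) holds and $m\ln(1+w)=O(\bar m)$. For $n=\lfloor c_3h\sqrt{q/\bar m}\rfloor$,

$$\frac n{hw}+\frac{n^2}{h^2}\le(c_3+c_3^2)\frac q{\bar m},$$

so Lemma 4 applies for a small absolute $c_3$.

If $q=J$, then $B=1$. Otherwise $q^3\ge\bar m$, so $w\le2q$. In both cases $B\ge J/(25q)$. Therefore $B(n+1)=\Omega(Jh/\sqrt{\bar mq})$. ∎

## B Proofs for Server-Side DIANA

### B.1 Two facts about rounding

**Lemma 5.** Let $u,v\in\mathbb R^d$ and $\beta\ge1$.

1. $\mathbb E\|\mathcal C(v;\theta)-\mathcal C(u;\theta)-(v-u)\|^2\le\frac{\gamma^2}\beta\|v\|^2+2\beta\|v-u\|^2$.
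2. If $\hat v$ has the same roundings as $v$ under $n$ independent seeds, then $\mathbb E\|\hat v-v\|^2\le16\gamma^2\|v\|^2/n^2$.

*Proof.* It suffices to treat scalars.

(1) By monotonicity, $\mathcal C(v;\theta)-\mathcal C(u;\theta)$ has constant sign. Its absolute value has mean $|v-u|$ and is at most $|v-u|+\gamma(|u|+|v|)$. Its variance is therefore at most

$$\gamma(|u|+|v|)|v-u|\le2\gamma|v||v-u|+|v-u|^2\le\frac{\gamma^2}\beta v^2+2\beta(v-u)^2.$$

(2) Rounding preserves signs and zero, so assume $v>0$. Let $\iota$ be the increasing piecewise linear map that takes the positive grid onto $\mathbb Z$. In this coordinate, the thresholds of a seed $\theta$ are $\mathbb Z+\theta$, and none lies strictly between $\iota(v)$ and $\iota(\hat v)$.

On each side of $\iota(v)$, the distance to the nearest threshold is a minimum of $n$ uniform variables, with second moment at most $2/n^2$. Within distance 1 of $\iota(v)$, the slope of $\iota^{-1}$ is at most $2\gamma v$. Summing over the two sides proves the claim. ∎

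### B.2 Proof of Lemma 1

Write $\delta_i^k=\nabla f_i(x^k)-h_i^k+\xi_i^k$. Given the past, the $\xi_i^k$ are independent and centered, and $g^k=\nabla f(x^k)+\frac1m\sum_i\xi_i^k$.

Let $\pi_0$ be the point mass at $x^0$. Let $\pi_{k+1}$ be $(1-\alpha)\pi_k$ plus mass $\alpha$ at $x^k$. Define

$$e_i^k=h_i^k-\int\nabla f_i\,d\pi_k,\qquad W_k=\int\|x^k-u\|^2d\pi_k(u),\qquad\sigma_k^2=L^2W_k+\frac1m\sum_i\|e_i^k\|^2.$$

The term $W_k$ is the L-SVRG potential of [1], averaged over its reference point.

Jensen's inequality gives $\frac1m\sum_i\|\nabla f_i(x^k)-h_i^k\|^2\le2\sigma_k^2$. Smoothness gives

$$\frac1m\sum_i\|\nabla f_i(x)\|^2\le2L(f(x)-f^*+\Delta_*).\tag{13}$$

By Lemma 5(1),

$$\frac1m\sum_i\mathbb E_k\|\xi_i^k\|^2\le\mathcal V_k:=\frac{2\gamma^2L}\beta(f(x^k)-f^*+\Delta_*)+4\beta\sigma_k^2.$$

Thus $\mathbb E_k\|g^k\|^2\le\|\nabla f(x^k)\|^2+\mathcal V_k/m$, which is the first inequality in (3).

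For the second, note that $e_i^{k+1}=(1-\alpha)e_i^k+\alpha\xi_i^k$. The measure $\pi_{k+1}$ is determined before the seeds of iteration $k$ are drawn, and $\int\|x^k-u\|^2d\pi_{k+1}=(1-\alpha)W_k$. Young's inequality gives

$$\begin{aligned}\mathbb E_kW_{k+1}&\le\int\|x^k-u-\eta\nabla f(x^k)\|^2d\pi_{k+1}(u)+\frac{\eta^2\mathcal V_k}m\\&\le\frac{1-\alpha}{1-\alpha/2}W_k+\frac{2\eta^2}\alpha\|\nabla f(x^k)\|^2+\frac{\eta^2\mathcal V_k}m.\end{aligned}$$

Since $L^2\eta^2/m\le\alpha^2$,

$$\mathbb E_k\sigma_{k+1}^2\le\Big(1-\frac\alpha2\Big)\sigma_k^2+\frac{2L^2\eta^2}\alpha\|\nabla f(x^k)\|^2+2\alpha^2\mathcal V_k.$$

Substituting $\mathcal V_k$ and $8\alpha^2\beta=\alpha/4$ gives the stated parameters. ∎

### B.3 Proof of Theorem 3

Since $q\ge1$, we have $\beta\le q\Gamma$. Hence $L\eta\le\alpha q/2\le\alpha m^{1/3}/2$, and Lemma 1 applies. It gives $D_1/\rho=1/(2\alpha^2m)$. Using $S/(\beta m)\le\Gamma$, we get

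$$\bar A=2A_1\le\frac{2\Gamma\epsilon^2}\Delta,\qquad\bar B=1+\frac{L^2\eta^2}{\alpha^3m},\qquad\bar C=2C_1\le4\Gamma\epsilon^2.$$

So $L\eta\bar B\le\frac1{64}+\frac18$. Since $K\le17\Delta/(\eta\epsilon^2)$, also $L\eta^2\bar AK\le\frac{34}{64}<\ln2$.

Initialization uses $1/\alpha$ rounds, so Lemma 5(2) and (13) give $\mathbb E\sigma_0^2\le32\alpha^2S\epsilon^2$. Therefore

$$\frac{L\eta^2D_1}{2\rho}\mathbb E\sigma_0^2\le\frac{8(L\eta)^2S}m\cdot\frac{\epsilon^2}L\le\frac{q\epsilon^2}L\le\Delta.$$

Apply Proposition 1 conditionally on the initialization and take expectations. This yields $\mathbb E\|\nabla f(\widehat x)\|^2\le\epsilon^2/2+\epsilon^2/16$. The number of rounds is $32\beta+K=O(T\Gamma)=O(\mathcal K(m))$. ∎

### B.4 Proof of Corollary 1

The preceding proof applies to any random start with $\mathbb Ef(x^0)-f^*\le\Delta$. In stage $j=0,1,\dots$, apply it with gap bound $\Delta_j=2^{-j}\Delta$ and squared gradient target $\mu\Delta_j$. By the PL inequality, the output has expected gap at most $\Delta_{j+1}$.

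Stage $j$ has $T=\kappa$ and $S=\gamma^2\kappa(1+\Delta_*/\Delta_j)$. Summing $\mathcal K(m)$ over $\lceil\log_2(\Delta/\epsilon)\rceil$ stages gives the bound. ∎
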